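\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\vol}{vol}

\title[Tight Bounds for Balls and Polytopes]{Tight Discrepancy and Coreset Bounds for Balls and Polytopes via Tilting and Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

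\begin{document}

\begin{abstract}
In every fixed dimension $d\ge2$, we decide whether the factor $\sqrt{\log n}$ in the classical discrepancy bounds for balls and polytopes is necessary. For Euclidean balls it is: their combinatorial discrepancy is $\Theta(n^{1/2-1/(2d)}\sqrt{\log n})$, and random point sets attain this order. For polytopes with a bounded number of facets it is not: their discrepancy is $\Theta(n^{1/2-1/(2d)})$, which also shows that Beck's lower bound for rotated boxes is sharp. It follows that the optimal size of a coreset valid for all radial nonincreasing kernels and all bandwidths is $\Theta\big((\eps^{-2}\log\frac1\eps)^{d/(d+1)}\big)$. We also obtain tight coreset bounds for the box kernel, and for the Epanechnikov kernel when $d\ge4$, with the bandwidth left free. Finally, we lower the power of the logarithm in Beck's upper bound for balls on the torus.
\end{abstract}

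\maketitle

\section{Introduction}

A kernel density estimator places a copy of a fixed profile $\kappa:\R^d\to[0,1]$ at every point of a data set $X\subseteq\R^d$ and takes the average. Up to normalization, its value at a query $y$ with bandwidth $h$ is
\[
\mathrm{KDE}_X(y,h)=\frac1{|X|}\sum_{x\in X}\kappa\Big(\frac{x-y}{h}\Big).
\]
When $X$ is large, one would like to keep only a small part of it. The bandwidth, and sometimes the profile, may be selected after the data have been compressed. We therefore define coresets for a whole family of functions.

\begin{definition}[$\eps$-coreset]
Let $\cF$ be a family of functions $\R^d\to[0,1]$. An \emph{$\eps$-coreset} of a finite set $X\subseteq\R^d$ is a nonempty subset $Y\subseteq X$ with
\[
\sup_{f\in\cF}\Big|\frac1{|X|}\sum_{x\in X}f(x)-\frac1{|Y|}\sum_{x\in Y}f(x)\Big|\le\eps .
\]
The \emph{coreset complexity} of $\cF$ is the least $m$ such that every $X$ has an $\eps$-coreset with at most $m$ points.
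\end{definition}

The standard constructions control one query at a time and then pay a logarithmic factor in a union bound. Bozzai and Rothvoss \cite{BR} showed that chaining avoids most of this loss for several positive definite kernels, and asked how widely such improvements extend in fixed dimension. We study this question for the classical compactly supported kernels. There it leads to two gaps in geometric discrepancy theory that go back to the 1980s and 1990s. We close both, one from below and one from above.

Throughout, $d\ge2$ is fixed. Implicit constants may depend on $d$ and on the parameters $k$ and $q$ introduced below.

\subsection{The Discrepancy Approach}\label{sec:halving}

For a finitely supported signed measure $\sigma$, write $\sigma(f)=\int f\,d\sigma$ and $\|\sigma\|_\cF=\sup_{f\in\cF}|\sigma(f)|$.

\begin{definition}[Discrepancy]
The \emph{discrepancy} of $\cF$ on $X$, and its worst case over $n$-point sets, are
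\[
\disc_\cF(X)=\min_{\beta\in\{\pm1\}^X}\Big\|\sum_{x\in X}\beta(x)\delta_x\Big\|_\cF,
\qquad
\disc_\cF(n)=\sup_{|X|=n}\disc_\cF(X).
\]
\end{definition}

Colorings give coresets by repeated halving \cite{MWW,Mat99}. Suppose that $\cF$, together with the constant function $1$, has discrepancy at most $F(n)=Cn^a(\log n)^b$ for $n\ge2$, where $0<a<1$ and $b\ge0$. For large $n$, the smaller color class of a good coloring has between $n/4$ and $n/2$ points, and passing to it changes each average by $O(F(n)/n)$. When the step is repeated, these errors grow geometrically. Hence, for large $m$,
\begin{equation}\label{eq:halving}
\text{every $X$ has an $O(F(m)/m)$-coreset with at most $m$ points.}
\end{equation}

\subsection{Window Kernels and Geometric Set Systems}

For an integer $k\ge0$, let $\kappa_k(x)=(1-\|x\|^2)^k$ on the closed Euclidean unit ball, and $\kappa_k(x)=0$ elsewhere. The cases $k=0,1,2,3$ are the ball, Epanechnikov, biweight and triweight kernels. Put
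\[
K_{y,h}(x)=\kappa_k\Big(\frac{x-y}h\Big),\qquad
\cK_k=\{K_{y,h}:\ y\in\R^d,\ 1\le h\le2\},\qquad s=2k+1 .
\]
We identify sets with their indicator functions. Let $\cB\supseteq\cK_0$ be the family of all closed balls. Let $\cP_q$ be the family of intersections of at most $q$ halfspaces, each open or closed. The box kernel with an arbitrary bandwidth matrix belongs to $\cP_{2d}$. None of these kernels is positive definite.

\subsection{Summary of Known Results}

Joshi et al.\ \cite{JKPV} observed that a coreset for balls is a coreset for every radial nonincreasing kernel. Phillips \cite{Phi} obtained smaller coresets for a fixed Lipschitz kernel. For positive definite Lipschitz kernels with suitable decay, Phillips and Tai \cite{PT} proved the bound $O(\eps^{-1}\sqrt{d\log(1/\eps)})$. In fixed dimension, Tai \cite{Tai} removed the logarithm for the Gaussian kernel, and Bozzai and Rothvoss \cite{BR} reduced it to $\log\log(1/\eps)$ for the Laplacian kernel.

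For geometric set systems, the basic order of magnitude is $n^{1/2-1/(2d)}$. It is a lower bound for halfspaces \cite{Ale,CMS}, and hence for balls and polytopes. The method of Matou\v{s}ek, Welzl and Wernisch \cite{MWW}, combined with Haussler's packing lemma \cite{Hau}, gives
\begin{equation}\label{eq:mww}
\disc_\cF(n)=O\big(n^{1/2-1/(2d)}\sqrt{\log n}\big)
\end{equation}
for every family $\cF$ of semialgebraic sets of bounded description complexity in $\R^d$; see \cite[Chapter 5]{Mat99}. Matou\v{s}ek \cite{Mat95} used chaining to remove the logarithm for families that have $O(m^d)$ traces on any $m$ points. This covers halfspaces and balls of one fixed radius. It covers neither balls of varying radius nor rotated boxes. The logarithm is known to be necessary for certain abstract set systems with the same dual shatter exponent \cite{Mat97,ARS}. To our knowledge, the question was open for balls and for polytopes in every dimension, including discs and triangles in the plane.

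The same gap appears when points are chosen to approximate Lebesgue measure. Beck \cite{Beck87} proved that for every $n$-point set $X\subseteq[0,1]^d$ there is a rotated cube $P$ with
\begin{equation}\label{eq:beck}
\big||X\cap P|-n\vol(P\cap[0,1]^d)\big|\gtrsim n^{1/2-1/(2d)},
\end{equation}
and that the same holds for balls on the torus. His jittered sampling construction matches these bounds up to a factor $\sqrt{\log n}$ \cite{Beck84,BC}.

For axis-parallel boxes, where the discrepancy is polylogarithmic, the corresponding gap was closed very recently. Wei \cite{Wei} showed that Nikolov's upper bound \cite{Nik} is attained by random planar point sets. Wengiel \cite{Wen} and Lei \cite{Lei} proved the matching lower bound in higher dimensions. We do not use these results.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c}
Family & Known lower & Known upper & New\\ \hline
Halfspaces & $1$ & $1$ & \\
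Balls & $1$ & $\sqrt{\log n}$ & $\Theta(\sqrt{\log n})$\\
Polytopes with $O(1)$ facets & $1$ & $\sqrt{\log n}$ & $\Theta(1)$\\
Rotated boxes, Lebesgue measure & $1$ & $\sqrt{\log n}$ & $\Theta(1)$\\
Balls on the torus, Lebesgue measure & $1$ & $\sqrt{\log n}$ & $O((\log n)^{\frac12-\frac1{2d}})$
\end{tabular}\vspace{2mm}
\caption{Orders of discrepancy, divided by $n^{1/2-1/(2d)}$.}
\end{table}

\subsection{Our Contributions}

Our first theorem shows that for spherical windows the union bound loses nothing once the bandwidth can vary.

\begin{theorem}\label{thm:balls}
Let $k\ge0$ and $s=2k+1<d$. Then
\[
\disc_{\cK_k}(n)=\Theta\big(n^{1/2-s/(2d)}\sqrt{\log n}\big).
\]
For large $n$, the lower bound holds with probability at least $1-e^{-n}$ for $n$ independent uniform points of $[0,1]^d$. In particular, by \eqref{eq:mww}, for every $d\ge2$,
\[
\disc_{\cB}(n)=\Theta\big(n^{1/2-1/(2d)}\sqrt{\log n}\big).
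\]
\end{theorem}

Thus \eqref{eq:mww} is tight for every semialgebraic family of bounded description complexity that contains the balls, such as the ellipsoids. By stereographic projection, spherical caps on $S^d$ have combinatorial discrepancy of the same order.

Polytopes can have many more parameters than balls, and yet they need no logarithm.

\begin{theorem}\label{thm:poly}
For every $d\ge2$ and $q\ge1$,
\[
\disc_{\cP_q}(n)=\Theta\big(n^{1/2-1/(2d)}\big).
\]
\end{theorem}

The corresponding coreset bounds are tight as well. For spherical windows the lower bound applies to more general summaries. A \emph{weighted $\eps$-coreset} of $X$ is a finitely supported nonnegative measure $\nu$, with atoms anywhere in $\R^d$, such that $\|\nu-\frac1{|X|}\sum_{x\in X}\delta_x\|_\cF\le\eps$.

\begin{theorem}\label{thm:coreset}
The following hold as $\eps\to0$.
\begin{enumerate}
\item[(i)] If $s=2k+1<d$, then $\cK_k$ has coreset complexity
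\[
\Theta\Big(\big(\eps^{-2}\log\tfrac1\eps\big)^{d/(d+s)}\Big).
\]
The lower bound also holds for the number of atoms of a weighted $\eps$-coreset, and for the number of bits in any deterministic encoding of $X$ that determines all the averages to within $\eps$.
\item[(ii)] The family of all functions $x\mapsto\varphi(\|x-y\|)$, with $y\in\R^d$ and $\varphi:[0,\infty)\to[0,1]$ nonincreasing, has coreset complexity $\Theta\big((\eps^{-2}\log\frac1\eps)^{d/(d+1)}\big)$. So does $\cB$.
\item[(iii)] The family of box kernels $x\mapsto\one_{[-1,1]^d}(A(x-y))$, with $y\in\R^d$ and $A$ invertible, has coreset complexity $\Theta(\eps^{-2d/(d+1)})$.
\end{enumerate}
\end{theorem}

Our last result concerns Lebesgue measure. Part (i) shows that \eqref{eq:beck} is sharp. Part (ii) shows that, for balls, the uniform distribution on the torus is strictly easier to approximate than the worst data sets.

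\begin{theorem}\label{thm:leb}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] There is an $n$-point set $X\subseteq[0,1]^d$ such that for all $P\in\cP_q$,
\[
\big||X\cap P|-n\vol(P\cap[0,1]^d)\big|\lesssim n^{1/2-1/(2d)}.
\]
\item[(ii)] There is an $n$-point set $X\subseteq[0,1)^d$ such that for all balls $B$ of radius at most $1$,
\[
\big||(X+\Z^d)\cap B|-n\vol(B)\big|\lesssim (n\log n)^{1/2-1/(2d)}.
\]
\end{enumerate}
\end{theorem}

\section{Preliminaries}

We collect the published results on which the proofs depend.

\subsection{Partial Colorings, Nets and Partitions}

\begin{theorem}[Lovett--Meka \cite{LM}]\label{thm:LM}
Let $\beta\in[-1,1]^n$ and $v_1,\dots,v_m\in\R^n$. Let $\lambda_1,\dots,\lambda_m\ge0$ satisfy $\sum_i e^{-\lambda_i^2/16}\le n/16$. Then there is $\beta'\in[-1,1]^n$ with at least $n/2$ coordinates in $\{\pm1\}$ such that $|\langle\beta'-\beta,v_i\rangle|\le\lambda_i\|v_i\|$ for all $i$.
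\end{theorem}

In \cite{LM} the coordinates are brought arbitrarily close to $\pm1$, and the form above follows by compactness.

The \emph{trace} of a set $H$ on a finite set $Y$ is $H\cap Y$. We say that $H$ \emph{splits} $Y$ if its trace is neither empty nor all of $Y$. Halfspaces in $\R^d$ have $O(|Y|^d)$ traces on $Y$. Balls and members of $\cP_q$ have polynomially many.

\begin{theorem}[Packing lemma \cite{Hau}, {\cite[Section 5.3]{Mat99}}]\label{thm:net}
For every finite $Y\subseteq\R^d$ and $\delta>0$, there is a family $\cN(Y,\delta)$ of $O((1+|Y|/\delta)^d)$ halfspace traces on $Y$ such that every halfspace trace differs from one of them in at most $\delta$ points.
\end{theorem}

\begin{theorem}[Partition theorem \cite{Mat92}]\label{thm:part}
For each $e\ge1$ there is $C_e$ with the following property. For every integer $b\ge2$, every finite $Y\subseteq\R^e$ has a partition into at most $b$ parts, each of size at most $\max\{1,4|Y|/b\}$, such that each halfspace splits at most $C_eb^{1-1/e}$ parts.
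\end{theorem}

For $e=1$ one takes consecutive blocks of points.

\begin{theorem}[Spanning paths \cite{CW,Hau}, {\cite[Section 5.4]{Mat99}}]\label{thm:path}
Any $n$ points of $\R^d$ can be ordered so that every ball splits $O(n^{1-1/d})$ consecutive pairs.
\end{theorem}

\subsection{Sudakov's Inequality and Fourier Decay}

\begin{theorem}[Sudakov, see \cite{Ver}]\label{thm:sud}
Let $g$ be a standard Gaussian vector in a Euclidean space. If $v_1,\dots,v_M$ are at pairwise distance at least $a$, then $\E\max_i\langle g,v_i\rangle\ge ca\sqrt{\log M}$, where $c>0$ is an absolute constant.
\end{theorem}

We use the convention $\hat f(\xi)=\int f(x)e^{-2\pi i\langle x,\xi\rangle}dx$.

\begin{lemma}\label{lem:fourier}
We have $|\hat\kappa_k(\xi)|^2\lesssim(1+\|\xi\|)^{-d-s}$ and
\[
\mu(\xi):=\int_1^2|\hat K_{0,h}(\xi)|^2\,dh\gtrsim(1+\|\xi\|)^{-d-s}.
\]
\end{lemma}

\begin{proof}
By \cite[Chapter IV]{SW}, $\hat\kappa_k(\xi)=k!\,\pi^{-k}\|\xi\|^{-d/2-k}J_{d/2+k}(2\pi\|\xi\|)$. For large $\|\xi\|$ this equals
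\[
c\,\|\xi\|^{-(d+s)/2}\big(\cos(2\pi\|\xi\|-c')+O(1/\|\xi\|)\big)
\]
with constants $c>0$ and $c'$. This gives the first claim. Since $\hat K_{0,h}(\xi)=h^d\hat\kappa_k(h\xi)$, it also gives the second for large $\|\xi\|$. For bounded $\xi$ it suffices that $\mu$ is continuous and positive. Positivity holds because $h\mapsto\hat\kappa_k(h\xi)$ is analytic and nonzero at $h=0$.
\end{proof}

\section{Proofs of Theorems \ref{thm:balls} and \ref{thm:poly}}

For the lower bound in Theorem \ref{thm:balls}, we show that there are few essentially different signed measures of small discrepancy. There are many essentially different point sets, so most of them carry no such measure.

\subsection{A Tilting Inequality}

In the next lemma, $u$ plays the role of a random query and the $f_i$ play the role of colorings. The proof weights each query exponentially by its correlation with a Gaussian vector. Second moment estimates for such weights go back to Salem and Zygmund \cite{SZ}. Links between metric entropy, signed sums and Gaussian small ball estimates appear in \cite{KL,MV} and recently in \cite{BNU}.

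\begin{lemma}\label{lem:tilt}
Let $u$ be a random vector in a separable real Hilbert space with $\|u\|\le1$. Let $u'$ be an independent copy, and put $\Sigma f=\E[\langle f,u\rangle u]$. Suppose that $f_1,\dots,f_M$ satisfy
\[
|\langle f_i,u\rangle|\le D\ \text{ almost surely},\qquad \|f_i\|\le R,\qquad \|\Sigma f_i-\Sigma f_j\|\ge a\quad(i\ne j).
\]
Then for every $t>0$, with $c$ as in Theorem \ref{thm:sud},
\[
c\,t\,a\sqrt{\log M}\le D+R\,e^{t^2/2}\big(\E\langle u,u'\rangle^4\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Assume first that the dimension is finite. Let $g$ be a standard Gaussian vector independent of $u$ and $u'$, and set
\[
W(u)=e^{-t^2\|u\|^2/2}\sinh(t\langle g,u\rangle),\qquad V(u)=W(u)-t\langle g,u\rangle,\qquad z=\E_u[V(u)u].
\]
The vector $z$ depends only on $g$. For every $i$,
\begin{equation}\label{eq:tilt}
t\langle g,\Sigma f_i\rangle=\E_u[W(u)\langle f_i,u\rangle]-\langle z,f_i\rangle\le D\,\E_u|W(u)|+R\|z\|.
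\end{equation}
Since $|\sinh|\le\cosh$, we have $\E_g|W(u)|\le1$.

Fix $u,u'$ and write $\rho=\langle u,u'\rangle\in[-1,1]$. The Gaussian moment generating function and the identity $2\sinh A\sinh B=\cosh(A+B)-\cosh(A-B)$ give $\E_g[W(u)W(u')]=\sinh(t^2\rho)$. Gaussian integration by parts gives $\E_g[W(u)\,t\langle g,u'\rangle]=t^2\rho$. Therefore $\E_g[V(u)V(u')]=\sinh(t^2\rho)-t^2\rho$, and
\[
\E_g\|z\|^2=\E\big[\rho\,(\sinh(t^2\rho)-t^2\rho)\big]=\sum_{l\ge1}\frac{(t^2)^{2l+1}}{(2l+1)!}\,\E\rho^{2l+2}\le e^{t^2}\,\E\rho^4 .
\]
Take the maximum over $i$ in \eqref{eq:tilt}, average over $g$, and apply Theorem \ref{thm:sud}.

In infinite dimension, apply this to $P_lu$, where the $P_l$ are finite rank orthogonal projections that fix all $f_i$ and increase to the identity. Then $\Sigma f_i$ is replaced by $P_l\Sigma f_i$, and we pass to the limit by dominated convergence.
\end{proof}

\subsection{The Lower Bound in Theorem \ref{thm:balls}}

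We apply the lemma at a small spatial scale $w\le1/10$. Let $\psi$ be the result of applying the Laplacian $d+s$ times to a nonzero, smooth, even, real function supported in the unit ball. Then $\psi$ is orthogonal to all polynomials of degree at most $2k$. Its Fourier transform is real, decays rapidly, and satisfies $|\hat\psi(\xi)|\lesssim\|\xi\|^{d+s}$. Write $\psi_w(x)=w^{-d}\psi(x/w)$, and define
\[
u_{y,h}=c_0\,w^{-s/2}\,\psi_w*K_{y,h}\in L^2(\R^d).
\]
On either side of the sphere $\|x-y\|=h$, the function $K_{y,h}$ is a polynomial of degree at most $2k$. So $u_{y,h}$ vanishes outside the shell
\[
S(y,h)=\big\{x:\ \big|\|x-y\|-h\big|\le w\big\}.
\]
Within distance $2w$ of the sphere we have $K_{y,h}\lesssim w^k$, and hence $|u_{y,h}|\lesssim c_0w^{-1/2}$. The shell has volume $O(w)$, so we can fix a constant $c_0>0$ for which $\|u_{y,h}\|_2\le1$.

Let $u=u_{y,h}$, where $y$ is uniform in $\Omega=[-5,6]^d$ and $h$ is independent and uniform in $[1,2]$. The following estimate is where we use the curvature of the spheres.

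\begin{lemma}\label{lem:fourth}
We have $\E\langle u,u'\rangle^4\lesssim w^{d+1/2}$.
\end{lemma}

\begin{proof}
Fix $h\neq h'$ and put $\rho=\langle u_{y,h},u_{y',h'}\rangle=(u_{0,h}*u_{0,h'})(y-y')$. By Plancherel's theorem and Lemma \ref{lem:fourier},
\begin{equation}\label{eq:second}
\E_{y,y'}\rho^2\lesssim\|u_{0,h}*u_{0,h'}\|_2^2\lesssim w^{-2s}\int\hat\psi(w\xi)^4\,\|\xi\|^{-2d-2s}\,d\xi\lesssim w^d .
\end{equation}
We claim that, for all $y$ and $y'$,
\begin{equation}\label{eq:sup}
|\rho|\lesssim\sqrt{w/|h-h'|}.
\end{equation}
As $|\rho|\le1$, we may assume that $|h-h'|\ge4w$ and that the two shells meet. Then $\|y-y'\|\ge|h-h'|-2w\ge|h-h'|/2$. On the intersection of the shells,
\[
\|x-y\|^2-\|x-y'\|^2=h^2-h'^2+O(w).
\]
The left side is an affine function of $x$ whose gradient has norm $2\|y-y'\|$. So the intersection lies in a slab of width $\tau\lesssim w/|h-h'|$. Since $d\ge2$, such a slab meets a sphere of radius between $1/2$ and $3$ in surface measure $O(\sqrt\tau)$. Integrating over the spheres that make up $S(y,h)$, we find that the intersection has volume $O(w\sqrt\tau)$. Both functions are $O(w^{-1/2})$ pointwise, which proves \eqref{eq:sup}.

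Finally $\rho^4\le|\rho|\,\rho^2$, so \eqref{eq:second} and \eqref{eq:sup} give $\E_{y,y'}\rho^4\lesssim w^{d+1/2}|h-h'|^{-1/2}$. The last factor is integrable over $[1,2]^2$.
\end{proof}

Call an atom of a finitely supported signed measure \emph{$w$-isolated} if its weight has absolute value at least $1$ and no other atom lies within distance $8w$ of it.

\begin{prop}\label{prop:entropy}
Let $0<w\le1/10$. Let $\sigma_1,\dots,\sigma_M$ be finitely supported signed measures on $[-2,3]^d$ with $\|\sigma_i\|_{\cK_k}\le D$. If $\sigma_i-\sigma_j$ has at least $\ell$ $w$-isolated atoms whenever $i\ne j$, then
\[
D^2\gtrsim\ell\,w^{d+s}\,\log(1/w)\,\log M .
\]
\end{prop}

\begin{proof}
We verify the three hypotheses of Lemma \ref{lem:tilt} for $f_i=\psi_w*\sigma_i$. First,
\[
|\langle f_i,u_{y,h}\rangle|=c_0w^{-s/2}\Big|\int(\psi_w*\psi_w)(v)\,\sigma_i(K_{y+v,h})\,dv\Big|\lesssim w^{-s/2}D .
\]

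For the other two, note that Lemma \ref{lem:fourier} gives
\begin{equation}\label{eq:mult}
|\hat\psi(w\xi)|\lesssim(1+w\|\xi\|)^{-d-s}\le w^{-d-s}(1+\|\xi\|)^{-d-s}\lesssim w^{-d-s}\mu(\xi).
\end{equation}
The function $\hat\psi$ is bounded, and $\sigma_i(K_{y,h})=0$ for $y\notin\Omega$. Hence by Plancherel's theorem,
\[
\|f_i\|_2^2\lesssim w^{-d-s}\int\mu\,|\hat\sigma_i|^2=w^{-d-s}\int_1^2\!\!\int_\Omega\sigma_i(K_{y,h})^2\,dy\,dh\lesssim w^{-d-s}D^2 .
\]

Likewise $\langle f_i,u_{y,h}\rangle=0$ for $y\notin\Omega$, so the integral over $y$ that defines $\Sigma f_i$ may be extended to $\R^d$. It becomes a convolution, and
\[
\widehat{\Sigma f_i}(\xi)=\frac{c_0^2}{\vol(\Omega)}\,w^{-s}\mu(\xi)\,\hat\psi(w\xi)^3\,\hat\sigma_i(\xi).
\]
Let $\theta_w=\psi_w*\psi_w*\psi_w*\psi_w$. This function is supported in the ball of radius $4w$, and $\|\theta_w\|_2^2$ is a positive constant times $w^{-d}$. A translate of $\theta_w$ centered at a $w$-isolated atom overlaps no translate centered at another atom. Using \eqref{eq:mult} again, we obtain
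\[
\|\Sigma f_i-\Sigma f_j\|_2\gtrsim w^d\,\|\theta_w*(\sigma_i-\sigma_j)\|_2\gtrsim w^{d/2}\sqrt\ell .
\]

Choose $t^2=\frac12\log(1/w)$, so that $e^{t^2/2}=w^{-1/4}$. Lemmas \ref{lem:tilt} and \ref{lem:fourth} yield
\[
t\,w^{d/2}\sqrt{\ell\log M}\lesssim w^{-s/2}D+w^{-(d+s)/2}D\cdot w^{-1/4}\cdot w^{d/2+1/4}=2w^{-s/2}D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:balls}]
Let $X$ consist of $n$ independent uniform points of $[0,1]^d$. Call two points \emph{close} if their distance is at most $8w$. Let $p$ be $n$ times the volume of a ball of radius $8w$. Take $w$ to be a small constant times $n^{-1/d}$, so that $2p^{1/8}\le e^{-3}$.

Call $X$ \emph{crowded} if more than $n/4$ of its points are close to another of its points. In that case, properly two-color a spanning forest of the closeness graph on those points. The larger class is a set $I$ of at least $n/8$ indices, each close to a point indexed outside $I$. For a fixed $I$, conditioning on the other points shows that this has probability at most $p^{|I|}$. So $X$ is crowded with probability at most $2^np^{n/8}\le e^{-3n}$. In the same way, for any fixed $n$-point set $X'$,
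\begin{equation}\label{eq:near}
\mathbb{P}[\text{at least $n/2$ points of $X$ are close to a point of $X'$}]\le2^np^{n/2}\le e^{-3n}.
\end{equation}

Let $E$ be the event that $X$ has distinct points, is not crowded, and satisfies $\disc_{\cK_k}(X)\le D$. Suppose that $\mathbb{P}[E]\ge e^{-2n}$. By \eqref{eq:near}, we can choose $M=\lceil e^n\rceil$ outcomes $X_1,\dots,X_M$ in $E$, one after another, so that for $i<j$ fewer than $n/2$ points of $X_j$ are close to a point of $X_i$.

Let $\sigma_i$ be the signed measure given by an optimal coloring of $X_i$. For $i<j$, at least $n/4$ points of $X_j$ are $w$-isolated atoms of $\sigma_j-\sigma_i$. Proposition \ref{prop:entropy} gives
\[
D^2\gtrsim n\cdot n^{-1-s/d}\cdot\log n\cdot n=n^{1-s/d}\log n .
\]
Consequently, if $D$ is a small enough constant times $n^{1/2-s/(2d)}\sqrt{\log n}$, then $\mathbb{P}[E]<e^{-2n}$. For this $D$ we conclude that $\mathbb{P}[\disc_{\cK_k}(X)\le D]\le e^{-2n}+e^{-3n}\le e^{-n}$.
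\end{proof}

\subsection{The Upper Bound in Theorem \ref{thm:balls}}

This half of the theorem combines the proof of \eqref{eq:mww} with the local moment matching used in \cite{Mat96} to approximate zonoids.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:balls}]
Suppose first that $X$ lies in a unit cube. We maintain $\beta\in[-1,1]^X$, starting from $\beta=0$. Let $Y=\{x:|\beta(x)|<1\}$, and suppose that $m=|Y|$ exceeds a large constant.

Order $Y$ by Theorem \ref{thm:path}. Every halfspace trace on $Y$ is also the trace of a ball, so each axis-parallel halfspace splits $O(m^{1-1/d})$ consecutive pairs. Integrating over these halfspaces shows that the path has length $O(m^{1-1/d})$. Let $L-1$ be the dimension of the space of polynomials of degree at most $2k$. Cut the path into $\lfloor m/L\rfloor$ blocks of $L$ consecutive points, ignoring the leftover points. At least half of the blocks have diameter $O(m^{-1/d})$. Call these \emph{short}.

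For a short block $Z$, consider the polytope of all $\beta'\in[-1,1]^Z$ such that
\[
\sum_{x\in Z}(\beta'(x)-\beta(x))\,p(x)=0\quad\text{for every polynomial $p$ of degree at most $2k$.}
\]
It contains $\beta|_Z$ and is cut out of the cube by $L-1$ equations, so every vertex has a coordinate in $\{\pm1\}$. Replace $\beta|_Z$ by a random vertex with mean $\beta|_Z$, independently for each short block. This shrinks $Y$ by a constant fraction.

Fix $f\in\cK_k$. A block that is not split by the ball supporting $f$ does not change $\sum_x\beta(x)f(x)$. There are $O(m^{1-1/d})$ split short blocks, and $f\lesssim m^{-k/d}$ on each of them. By Hoeffding's inequality, for any constant $C$, the total change is $O(\sqrt{m^{1-s/d}\log m})$ with probability at least $1-m^{-C}$.

A subfamily of $m^{O(1)}$ functions approximates every member of $\cK_k$ to within $1/m$ on $Y$. For $k=0$ we take one ball per trace, and for $k\ge1$ we take a fine grid of parameters $(y,h)$. So some outcome satisfies the bound for all $f$. We repeat the step until $|Y|=O(1)$, and then round arbitrarily. Since $s<d$, the errors sum to $O(n^{1/2-s/(2d)}\sqrt{\log n})$. Moreover $\sum_x\beta(x)=O(1)$, since only the final rounding changes this sum.

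For general $X$, color the points in each cell of the unit grid separately. The support of any $f\in\cK_k$ meets $O(1)$ cells, so the bound persists. By reversing the signs in suitable cells, we can also keep $\sum_{x\in X}\beta(x)=O(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}

The lower bound is the one for halfspaces \cite{Ale,CMS}. For the upper bound, we first reduce to sets with a single nonvertical facet. The vertical facets are effectively $(d-1)$-dimensional objects, so they split fewer parts of a suitable partition. This gives a power saving at each level of the partition, which pays for running Matou\v{s}ek's chaining argument \cite{Mat95} for all choices of the vertical facets at once.

Write $x=(x',x_d)$. A \emph{prism} is a set $Q\cap H$, where $H$ is a halfspace, $\emptyset$ or $\R^d$, and $Q$ is an intersection of at most $2q^2$ halfspaces that depend only on $x'$. The next lemma is the usual vertical decomposition.

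\begin{lemma}\label{lem:prism}
The indicator of each $P\in\cP_q$ is a signed sum of $O(1)$ indicators of prisms.
\end{lemma}

\begin{proof}
The constraints of $P$ that involve $x_d$ compare it with affine functions $g_1(x'),\dots,g_l(x')$. Divide the region defined by the remaining constraints according to the signs, in $\{-,0,+\}$, of all the differences $g_i-g_j$. This produces $O(1)$ pieces $Q$ of the required form.

On one piece, a single upper bound on $x_d$ implies all the other upper bounds, and the same is true of the lower bounds. So $P\cap Q=Q\cap(H\setminus H')$, where each of $H$ and $H'$ is a lower halfspace, $\emptyset$ or $\R^d$. Within $Q$, one of these two sets contains the other. Hence $\one_{P\cap Q}$ is either $0$ or $\one_{Q\cap H}-\one_{Q\cap H'}$.
\end{proof}

\begin{lemma}\label{lem:partial}
Let $X\subseteq\R^d$ consist of $n$ points with distinct projections $x'$, where $n$ exceeds a large constant. For every $\beta\in[-1,1]^X$ there is $\beta'\in[-1,1]^X$, with at least $n/2$ coordinates in $\{\pm1\}$, such that
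\[
|\langle\beta'-\beta,\one_{Q\cap H}\rangle|\lesssim n^{1/2-1/(2d)}\quad\text{for every prism }Q\cap H.
\]
\end{lemma}

\begin{proof}
All functions in this proof are regarded as vectors in $\R^X$. Put $\eta=1/(4d^2)$, and fix an integer $b$ with $b^\eta\ge\max\{4,C_{d-1}\}$. For a small constant $\gamma\in(0,1)$, chosen in Step 2, set
\[
r_j=b^j,\qquad m_j=\big(\gamma nr_j^{-1-\eta}\big)^{1/d},\qquad\delta_j=n^{1-1/d}\,r_j^{-\eta}.
\]
Let $J$ be the last index with $m_J\ge1$. Then $m_J\lesssim1$ and $r_J\le n\lesssim r_J^2$. Since $\frac1{d-1}-\frac1d\ge4\eta$, we have
\begin{equation}\label{eq:saving}
\frac{n\,r_j^{-1/(d-1)+2\eta}}{m_j}\lesssim n^{1-1/d}\,r_j^{-\frac1{d-1}+\frac1d+3\eta}\le\delta_j .
\end{equation}

\emph{Step 1: partitioning the projection.}
Apply Theorem \ref{thm:part} recursively to the projection of $X$ to $\R^{d-1}$. We obtain nested partitions $\Pi_0=\{X\},\Pi_1,\dots,\Pi_J$ of $X$. The partition $\Pi_j$ has at most $r_j$ parts, each of size at most $nr_j^{-1+\eta}$. A halfspace that depends only on $x'$ splits at most $r_j^{1-1/(d-1)+\eta}$ of them. If $Q$ splits a part, then so does one of its defining halfspaces. Thus $Q$ splits $O(r_j^{1-1/(d-1)+\eta})$ parts of $\Pi_j$.

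Choose a representative point in each part of each partition. Let $Q_j$ be the union of the parts of $\Pi_j$ whose representative lies in $Q$. With $Q_{-1}=\emptyset$ and $f_j=\one_{Q_j}-\one_{Q_{j-1}}$,
\begin{equation}\label{eq:telescope}
\one_{Q\cap H}=\sum_{j=0}^Jf_j\one_H+(\one_Q-\one_{Q_J})\one_H .
\end{equation}
The function $f_j$ takes values in $\{0,\pm1\}$ and is constant on each part of $\Pi_j$. For $j\ge1$, it vanishes on a part unless $Q$ splits the parent of that part. Hence, for all $j$,
\begin{equation}\label{eq:support}
|\operatorname{supp}f_j|\lesssim n\,r_j^{-1/(d-1)+2\eta}.
\end{equation}
The same bound with $j=J$ holds for the support of $\one_Q-\one_{Q_J}$. Also, $f_j$ is determined by the trace of $Q$ on at most $2r_j$ representatives. So, as $Q$ varies, $f_j$ ranges over a family $\cF_j$ of size $(2r_j)^{O(1)}$.

\emph{Step 2: exact constraints.}
Let $\cV_*$ consist of the indicators of all sets in $\cN(Y,|Y|/m_j)$, for all $j\le J$ and $Y\in\Pi_j$. By Theorem \ref{thm:net}, with $C$ depending only on $d$,
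\[
|\cV_*|\le C\sum_{j\le J}r_jm_j^d=C\gamma n\sum_{j\le J}r_j^{-\eta}\le 2C\gamma n.
\]
Fix $\gamma$ so that this is at most $n/32$.

Let $f\in\cF_j$ and let $T$ be a halfspace trace on $X$. On each part $Y\in\Pi_j$ in the support of $f$, replace $T\cap Y$ by its approximation in $\cN(Y,|Y|/m_j)$. This changes at most $|Y|/m_j$ coordinates of $f\one_T$ in $Y$, each by $1$. By \eqref{eq:saving} and \eqref{eq:support}, we can therefore write
\begin{equation}\label{eq:residual}
f\one_T\in v(f,T)+\operatorname{span}\cV_*,\qquad\text{where }\|v(f,T)\|^2\lesssim\delta_j .
\end{equation}

\emph{Step 3: chaining over $H$.}
Let $\cN_{j,i}=\cN(X,2^{-i}\delta_j)$ for $0\le i\le I_j$, where $I_j$ is the first index with $2^{-I_j}\delta_j<1$. Then $|\cN_{j,i}|\lesssim2^{di}r_j^{d\eta}n$, and $\cN_{j,I_j}$ contains every halfspace trace. For $i\ge1$, give each $T\in\cN_{j,i}$ a parent $\pi(T)\in\cN_{j,i-1}$ that differs from it in at most $2^{1-i}\delta_j$ points. Define
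\begin{align*}
\cV_{j,0}&=\{v(f,T):\ f\in\cF_j,\ T\in\cN_{j,0}\},\\
\cV_{j,i}&=\{f\cdot(\one_T-\one_{\pi(T)}):\ f\in\cF_j,\ T\in\cN_{j,i}\}\qquad(1\le i\le I_j).
\end{align*}
Add to $\cV_{J,0}$ all the vectors $(\one_Q-\one_{Q_J})\one_H$. Their number is $n^{O(1)}\le(2r_J)^{O(1)}$. Their squared norms are $O(\delta_J)$, by \eqref{eq:saving} and because $m_J\lesssim1$. Altogether, for some constant $A$,
\[
|\cV_{j,i}|\le A^{1+i+j}\,n,\qquad\|v\|^2\lesssim2^{-i}\delta_j\quad\text{for }v\in\cV_{j,i}.
\]
Expand each term $f_j\one_H$ of \eqref{eq:telescope} along the chain of parents of $H\cap X$, and use \eqref{eq:residual} at the end of the chain. This expresses $\one_{Q\cap H}$ as an element of $\operatorname{span}\cV_*$ plus at most two vectors from each $\cV_{j,i}$.

\emph{Step 4: the partial coloring.}
Apply Theorem \ref{thm:LM} with $\lambda=0$ on $\cV_*$ and $\lambda=\sqrt{\Lambda(1+i+j)}$ on $\cV_{j,i}$. If $\Lambda$ is a large constant, its hypothesis holds because
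\[
|\cV_*|+n\sum_{i,j\ge0}\big(Ae^{-\Lambda/16}\big)^{1+i+j}\le n/16 .
\]
The resulting $\beta'$ satisfies, for every prism,
\[
|\langle\beta'-\beta,\one_{Q\cap H}\rangle|\lesssim n^{1/2-1/(2d)}\sum_{i,j\ge0}\sqrt{1+i+j}\;2^{-i/2}\,b^{-\eta j/2}\lesssim n^{1/2-1/(2d)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Rotate $X$ so that its points have distinct projections. Starting from $\beta=0$, apply Lemma \ref{lem:partial} repeatedly to the set of points with $|\beta(x)|<1$. Round arbitrarily once $O(1)$ such points remain. Their number at least halves in each round, so every prism has discrepancy
\[
O\Big(\sum_{l\ge0}(2^{-l}n)^{1/2-1/(2d)}\Big)=O(n^{1/2-1/(2d)}).
\]
Lemma \ref{lem:prism} extends this bound to $\cP_q$.
\end{proof}

\section{Applications to Specific Kernels of Interest}

\subsection{The Ball, Epanechnikov and Related Kernels}

\begin{proof}[Proof of Theorem \ref{thm:coreset}(i)]
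The coloring constructed for Theorem \ref{thm:balls} also balances the constant function. By \eqref{eq:halving}, $m$ points achieve error $O(m^{-1/2-s/(2d)}\sqrt{\log m})$, which gives the upper bound.

For the lower bound, let $c_1>0$ be a small constant. Let $N$ be the largest $d$th power of an integer with
\[
N^{1+s/d}\le c_1\,\eps^{-2}\log(1/\eps).
\]
For small $\eps$, this $N$ has the order claimed in the theorem, and $N\ge1/\eps$ because $s<d$. Take a grid of $N$ points in $[0,1]^d$ with spacing $N^{-1/d}$, and let $w$ be one twentieth of the spacing. By the Gilbert--Varshamov bound and pigeonholing on cardinality, the grid has subsets $X_1,\dots,X_M$ of equal size with $|X_i\triangle X_j|\ge N/4$ for $i\neq j$ and $\log M\gtrsim N$. Write $\chi_i=\sum_{x\in X_i}\delta_x$.

Suppose that each $X_i$ has a weighted $\eps$-coreset $\nu_i$ with at most $N/16$ atoms. We first discard the atoms outside $[-2,3]^d$. If $z$ is such an atom, then $K_{z,1}$ vanishes on $X_i$ and is at least $(3/4)^k$ within distance $1/2$ of $z$. So the ball of radius $1/2$ about $z$ has $\nu_i$-mass $O(\eps)$. The discarded atoms in the support of any $f\in\cK_k$ can be covered by $O(1)$ such balls. Discarding them therefore increases the error by $O(\eps)$.

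Now $\sigma_i=\chi_i-|X_i|\nu_i$ is supported in $[-2,3]^d$ and satisfies $\|\sigma_i\|_{\cK_k}\lesssim\eps N$. Each atom of $\nu_i$ or $\nu_j$ is within distance $8w$ of at most one grid point. Hence at least $N/4-N/8=N/8$ points of $X_i\triangle X_j$ are $w$-isolated atoms of $\sigma_i-\sigma_j$. Proposition \ref{prop:entropy} gives $(\eps N)^2\gtrsim N^{1-s/d}\log N$, so
\[
N^{1+s/d}\gtrsim\eps^{-2}\log(1/\eps).
\]
The implicit constant does not depend on $c_1$, so this is a contradiction when $c_1$ is small.

Finally, suppose that an encoding uses at most $\frac12\log_2M-1$ bits on each $X_i$. Then at least $\sqrt M$ of the sets share a code. Let $X_{i_0}$ be one of them. For these sets, the measures $\sigma_i=\chi_i-\chi_{i_0}$ satisfy $\|\sigma_i\|_{\cK_k}\le2\eps N$, and their pairwise differences have at least $N/4$ $w$-isolated atoms. Proposition \ref{prop:entropy} gives the same contradiction.
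\end{proof}

\subsection{Universal Coresets and the Box Kernel}

\begin{proof}[Proof of Theorem \ref{thm:coreset}(ii)]
For $\cB$, the upper bound follows from \eqref{eq:mww} and \eqref{eq:halving}. The lower bound is part (i) with $k=0$.

The radial family contains $\cB$. Conversely, as in \cite{JKPV}, each of its members can be written as $f=\int_0^1\one_{\{f>t\}}\,dt$, and on a finite set each $\{f>t\}$ has the trace of a closed ball. So the two families have the same $\eps$-coresets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coreset}(iii)]
The upper bound follows from Theorem \ref{thm:poly} with $q=2d$ and from \eqref{eq:halving}. For the lower bound, let $X$ be a grid in $[0,1]^d$ so fine that it approximates the uniform distribution to within $\eps$ on all convex sets. An $\eps$-coreset of $X$ with $m$ points approximates that distribution to within $2\eps$ on all rotated cubes. By \eqref{eq:beck}, $\eps\gtrsim m^{-1/2-1/(2d)}$.
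\end{proof}

\section{The Uniform Distribution}

\begin{proof}[Proof of Theorem \ref{thm:leb}(i)]
We use the transference principle in the form of \cite[Theorem 3]{ABN}. It applies to a class of Borel subsets of $[0,1]^d$ that contains the cube and admits $n$-point sets with counting error $o(n)$. If the class has combinatorial discrepancy at most $F(n)$, where $F(2n)\le(2-\delta)F(n)$ for a fixed $\delta>0$, then it admits $n$-point sets with counting error $O(F(n))$.

The class $\{P\cap[0,1]^d:P\in\cP_q\}$ contains the cube and consists of convex sets, so grids give error $o(n)$. By Theorem \ref{thm:poly} we may take $F(n)=Cn^{1/2-1/(2d)}$.
\end{proof}

For balls we perturb a lattice at random, by an amount much smaller than its spacing. Point sets that interpolate between a lattice and jittered sampling were studied in the mean square by Chen and Travaglini \cite{CT}.

\begin{proof}[Proof of Theorem \ref{thm:leb}(ii)]
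First let $n=L^d$ with $L$ a large integer. Put
\[
\eta=(\log n)^{-1/d},\qquad\Delta=(L/\eta)^{(d-1)/2}=(n\log n)^{1/2-1/(2d)}.
\]
Let $\phi$ be a smooth even probability density supported in the open unit ball. Move each of the $n$ points of $L^{-1}\Z^d/\Z^d$ by $\eta/L$ times an independent sample from $\phi$, and call the result $X$. Write $Z(B)=|(X+\Z^d)\cap B|$.

For balls $B$ of radius at most $3$, Lemma \ref{lem:fourier} with $k=0$ gives $|\hat\one_B(\xi)|\lesssim\|\xi\|^{-(d+1)/2}$. The expectation $\E Z(B)$ is the sum, over $L^{-1}\Z^d$, of the convolution of $\one_B$ with the rescaled density. By Poisson summation,
\begin{equation}\label{eq:bias}
|\E Z(B)-n\vol(B)|\le n\sum_{v\in\Z^d\setminus\{0\}}|\hat\one_B(Lv)|\,|\hat\phi(\eta v)|\lesssim L^{(d-1)/2}\eta^{-(d-1)/2}=\Delta .
\end{equation}

Let $B$ have radius at most $2$. Then $Z(B)$ is a sum of $n$ independent variables, each bounded by a constant. A variable is deterministic unless one of its lattice points lies within $\eta/L$ of $\partial B$. Every such lattice point ends up at distance less than $2\eta/L$ from $\partial B$. Applying \eqref{eq:bias} to the two balls that bound this shell, the inner one possibly empty, we see that $O(\eta L^{d-1}+\Delta)$ of the variables are random.

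We have $\eta L^{d-1}\log n=\Delta^2$ and $\log n\lesssim\Delta$. So for any constant $C$, Hoeffding's inequality gives $|Z(B)-\E Z(B)|\lesssim\Delta$ with probability at least $1-n^{-C}$. Take a union bound over the balls of radius at most $2$ with center in $n^{-1}\Z^d$, modulo $\Z^d$, and radius in $n^{-1}\Z$. Every ball of radius at most $1$ lies between two of these, the inner one possibly empty, whose volumes differ by $O(1/n)$. This proves the claim for $n=L^d$.

A general large $n$ can be written as $L^d+n'$ with $0\le n'\le n/2$. Take the set constructed for $L^d$ together with a generic translate of a set constructed recursively for $n'$. The errors form a geometric series, and bounded values of $n'$ contribute $O(1)$.
\end{proof}

\section{Conclusions and Potential Future Questions}

We have determined the combinatorial discrepancy and the coreset complexity of balls and of polytopes in every fixed dimension. For balls of one radius, the factor $\sqrt{\log n}$ can be removed \cite{Mat95}. By Theorem \ref{thm:balls} it becomes necessary as soon as the radius ranges over $[1,2]$. For polytopes with a bounded number of facets, it is never necessary.

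Three questions remain. First, for balls and Lebesgue measure on the torus, the correct power of the logarithm lies between $0$ and $\frac12-\frac1{2d}$, and we do not determine it. Our lower bound needs many different measures, so it says nothing about one prescribed distribution. For the same reason, it does not decide the problem for caps and the uniform measure on the sphere. Second, Theorem \ref{thm:balls} excludes the critical case $d=2k+1$, which includes the Epanechnikov kernel in $\R^3$. The lower bound proof still gives $\Omega(\sqrt{\log n})$ there, but the errors in the upper bound no longer decay geometrically. Third, our constants depend on $d$, and we have not studied their growth. That dependence is central to the questions of \cite{PT,BR}.

\end{document}
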